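\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\maxtb}{\textsc{MaxTB-MRM}}
\newcommand{\alg}{\textsc{Alg-MaxTB-MRM}}
\newcommand{\B}{\mathbb{B}}

\title{Multi-Round Matchings with Diminishing Returns:\\ A Short Proof of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharing desks or classrooms over several days amounts to choosing one matching of agents to resources for each day. Trabelsi, Adiga, Kraus, Ravi and Rosenkrantz (AAAI 2023) proved that a single maximum weight matching computation maximizes the agents' total benefit, provided that each benefit function is normalized, monotone and has diminishing returns. Their proof uses a normal form for matchings and four lemmas. We prove the same theorem, for the same algorithm and under the same hypotheses, from one formula. We treat the limit on an agent's number of rounds as a negative marginal benefit, fix the assignment of the real resources, and write down the weight of its best completion. The proof needs no lemma, normal form or outside result.
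\end{abstract}

\section{Introduction}

A laboratory with fewer desks than members must decide who sits where on each day of the week. Each member (an \emph{agent}) accepts only certain desks (\emph{resources}) and certain days (\emph{rounds}), and asks for a certain number of days. When the requests cannot all be met, one can give each agent a benefit that depends on how many rounds it receives, and maximize the sum. \citet{TAKRR} introduced this \textbf{total benefit maximization} problem under the name \maxtb{}.

Their main result (Theorem~4.1 of their paper\footnote{Statement numbers refer to the full version, arXiv:2211.17199.}) concerns \emph{valid} benefit functions, that is, normalized monotone functions with diminishing returns. It says that for such functions their algorithm \alg{} returns an optimal solution. The algorithm computes a maximum weight matching in a graph with real resources and two kinds of dummy resources. One kind encodes the benefits, and the other enforces the limits on the numbers of rounds.

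\medskip
\noindent\textbf{Summary of contributions:}

\smallskip
\noindent\underline{(a) A short proof of optimality.}
We prove that, for valid benefit functions, every maximum weight matching yields an optimal solution (Theorem~\ref{thm:main}). The two kinds of dummy resources become one kind if each round beyond an agent's limit is given marginal benefit $-k$, where $k$ is the number of rounds. A single formula then gives the weight of the best completion of \emph{any} assignment of the real resources, even one that exceeds the limits. Feasibility and optimality are both read off from this formula. Table~\ref{tab:compare} shows what it replaces.

\smallskip
\noindent\underline{(b) Consequences.}
For completeness, we derive the polynomial running time and the utilitarian and Rawlsian applications, which are also results of Trabelsi et al. The supplement discusses their sharper time bound. None of this material is used in~(a).

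\begin{table}[ht]
\centering\small
\begin{tabular}{|p{0.52\textwidth}|p{0.38\textwidth}|}\hline
\textbf{Step in \citet{TAKRR}} & \textbf{In this paper}\\ \hline\hline
Bring a maximum weight matching into ``saturated'' form, by a two-case exchange argument and a padding argument (Definition~4.2, Lemma~4.3)
& No normal form. The limits follow from~\eqref{eq:main} by deleting one edge.\\ \hline
Convert a saturated matching into a solution, convert a solution into a saturated matching, and compare the optima (Lemmas~4.4--4.6)
& One computation, formula~\eqref{eq:main}, whose value the output maximizes.\\ \hline
\end{tabular}
\caption{The two proofs compared}
\label{tab:compare}
\end{table}

\section{Related Work}

The closest work is that of \citet{TAKRR}. The model, the algorithm and the theorem are theirs. Their Lemma~4.4 also selects the heaviest benefit-encoding dummy nodes and telescopes the resulting sum. It does so for saturated maximum weight matchings, after feasibility has been established separately. Our contribution is to make this computation apply to every assignment, so that it proves the whole theorem.

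Representing a convex or concave function by its sorted increments is classical. The device is standard for convex cost flows \citep[Chapter~14]{AMO}. \citet{HLLT} use it for load balancing, and \citet{PSLN} for group-fair matching. Absorbing the unused copies of a node with private dummy nodes goes back to \citet{Tutte}. \citet{AS} and \citet{DO} minimize sums of convex functions of the degrees of a subgraph. Deza and Onn also note that degree bounds can be expressed as convex penalties, and our increment $-k$ is a penalty of this kind.

These general methods offer other ways to show that \maxtb{} is tractable for valid benefit functions, but each needs more than the proof below. A flow formulation needs the argument about sorted increments, and in addition the integrality theorem and a translation between flows and solutions. An application of Deza and Onn's theorem needs an encoding of \maxtb{}, followed by their reduction to perfect matching with a conversion in each direction. A greedy approach needs the polymatroid structure of the attainable numbers of rounds and an optimality theorem for the greedy procedure \citep{FG}. All three also analyze algorithms other than \alg{}. The only earlier correctness proof for \alg{} that we know of is the original one.

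\section{Definitions and Problem Formulation}

\subsection{Preliminaries}

\paragraph{Agents and resources}
The \textbf{compatibility graph} $G(X,Y,E)$ is a bipartite graph on the agents $X=\{x_1,\dots,x_n\}$ and the resources $Y=\{y_1,\dots,y_m\}$. There are $k\ge1$ rounds. Agent $x_i$ has a set $K_i\subseteq\{1,\dots,k\}$ of permissible rounds and requests $\rho_i\le|K_i|$ of them.

\paragraph{Matchings and solutions}
A \textbf{$k$-round matching} is a sequence $S=(M_1,\dots,M_k)$ of matchings of $G$ such that $M_h$ covers $x_i$ only if $h\in K_i$. Let $\gamma_i(S)$ be the number of rounds in which $x_i$ is covered. We call $S$ a \textbf{solution} if $\gamma_i(S)\le\rho_i$ for all $i$.

\subsection{Multi-round Matching}

\noindent\textbf{Total Benefit Maximization} (\maxtb{})

\noindent\underline{Instance:} $G$, $k$, the sets $K_i$ and the requests $\rho_i$ as above, together with a benefit function $\mu_i:\{0,\dots,\rho_i\}\to\mathbb{R}_{\ge0}$ for each agent.

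\noindent\underline{Requirement:} Output a solution $S$ for which $\B(S)=\sum_{i=1}^n\mu_i(\gamma_i(S))$ is as large as possible.

\section{Maximizing Total Benefit}
\label{sec:main}

\subsection{The Algorithm and Its Correctness}

\noindent\textbf{Valid benefit functions:}
Write $\delta_i(p)=\mu_i(p)-\mu_i(p-1)$ for $1\le p\le\rho_i$. The function $\mu_i$ is \textbf{valid} if
\begin{equation}\label{eq:valid}
\mu_i(0)=0\qquad\text{and}\qquad 1\ge\delta_i(1)\ge\delta_i(2)\ge\dots\ge\delta_i(\rho_i)\ge0 .
\end{equation}
These are exactly properties P1--P4 of \citet{TAKRR}.

\smallskip
\noindent\textbf{The algorithm:}
Figure~\ref{fig:alg} restates \alg{}. Only the names of the dummy nodes have changed. Our $z_{i,p}$ is the original type-2 node $y^2_{i,p}$ if $p\le\rho_i$, and the type-3 node $y^3_{i,p-\rho_i}$ otherwise.

\begin{figure}[ht]
\hrule\smallskip
\begin{enumerate}
\item Build a weighted bipartite graph $G'(X',Y',E')$.
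\begin{description}
\item[Nodes.] $X'$ has a \emph{copy} $x_i^h$ of each agent $x_i$ for each $h\in K_i$. $Y'$ has copies $y_j^1,\dots,y_j^k$ of each resource $y_j$, and \emph{dummy nodes} $z_{i,1},\dots,z_{i,|K_i|}$ for each agent $x_i$.
\item[Real edges.] For $\{x_i,y_j\}\in E$ and $h\in K_i$, join $x_i^h$ to $y_j^h$ with weight $1$.
\item[Dummy edges.] Join every copy of $x_i$ to every $z_{i,p}$, with weight $1-\delta_i(p)$ if $p\le\rho_i$ and weight $k+1$ if $p>\rho_i$.
\end{description}
\item Compute any maximum weight matching $M^*$ of $G'$.
\item Output the $k$-round matching $S^*$ that assigns $y_j$ to $x_i$ in round $h$ exactly when $\{x_i^h,y_j^h\}\in M^*$.
\end{enumerate}
\hrule
\caption{Algorithm \alg{} of \citet{TAKRR}.}
\label{fig:alg}
\end{figure}

\begin{theorem}[Trabelsi et al.]\label{thm:main}
Suppose that all the benefit functions are valid. Then, for every choice of $M^*$, the output $S^*$ of \alg{} is a solution of maximum total benefit.
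\end{theorem}

\begin{proof}
Set $\delta_i(p)=-k$ for $\rho_i<p\le|K_i|$. Now every edge at $z_{i,p}$ has weight $1-\delta_i(p)$. By~\eqref{eq:valid}, this weight is non-negative and non-decreasing in $p$.

Real edges of different rounds share no node, so a $k$-round matching is the same thing as a matching of real edges in $G'$. Fix one, $S$, not necessarily a solution, and write $\gamma_i=\gamma_i(S)$. Let $W(S)$ be the largest weight of a matching of $G'$ whose set of real edges is $S$. Agent $x_i$ has $|K_i|-\gamma_i$ copies left free by $S$. They can be matched to any of its dummy nodes, which no other agent can use. The best choice is therefore to use the last $|K_i|-\gamma_i$ of these nodes, and
\begin{equation}\label{eq:main}
W(S)\;=\;\sum_{i=1}^n\Bigl(\gamma_i+\sum_{p=\gamma_i+1}^{|K_i|}\bigl(1-\delta_i(p)\bigr)\Bigr)
\;=\;C+\sum_{i=1}^n\sum_{p=1}^{\gamma_i}\delta_i(p),
\end{equation}
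where $C=\sum_{i=1}^n\sum_{p=1}^{|K_i|}(1-\delta_i(p))$ does not depend on $S$.

The output $S^*$ maximizes $W$, since $W(S^*)\ge\operatorname{weight}(M^*)\ge W(S)$ for every $S$. If $\gamma_i(S^*)>\rho_i$ for some $i$, then deleting one edge of agent $x_i$ from $S^*$ would remove a term $-k$ from the right side of~\eqref{eq:main} and so increase $W$. Hence $S^*$ is a solution. For solutions, \eqref{eq:main} reads $W(S)=C+\B(S)$, so $S^*$ is optimal.
\end{proof}

\begin{proposition}\label{pro:poly}
For valid benefit functions given as tables of rational numbers, \alg{} can be run in time polynomial in $n$, $m$, $k$ and the size of the tables.
\end{proposition}

\begin{proof}
$G'$ has at most $k(2n+m)$ nodes. The Hungarian method finds a maximum weight matching of a bipartite graph with rational weights in polynomial time \citep[see][Chapter~17]{Schrijver}.
\end{proof}

\subsection{Utilitarian Social Welfare}

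The function $\mu_i(\ell)=\ell$ is valid. With it, \alg{} finds in polynomial time a solution that maximizes the total number $\sum_i\gamma_i(S)$ of assigned rounds. Since $\gamma_i(S)\le\rho_i$ for all $i$, this maximum equals $\sum_i\rho_i$ exactly when all requests can be met. In that case the output meets them.

\subsection{Rawlsian Social Welfare}

Assume that $\rho_i\ge1$ for all $i$. The Rawlsian welfare of a solution $S$ is $\min_i\gamma_i(S)/\rho_i$. We use the benefit functions that Trabelsi et al.\ designed for this objective. Let $F$ be the set of fractions in $[0,1]$ with denominator at most $k$. For $q\in F$, put $\xi(q)=(nk)^{-r}$, where $r$ is the number of elements of $F$ smaller than $q$. Define $\mu_i$ by $\mu_i(0)=0$ and $\delta_i(p)=\xi((p-1)/\rho_i)$ for $1\le p\le\rho_i$.

\begin{proposition}[Trabelsi et al.]
Let $\rho_i\ge1$ for all $i$. With these benefit functions, \alg{} finds a solution of maximum Rawlsian welfare in time polynomial in $n$, $m$ and $k$.
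\end{proposition}

\begin{proof}
The functions are valid, because $\xi$ is non-increasing with values in $(0,1]$. Their values have polynomially many bits, because $|F|=O(k^2)$. It remains to show that $\B(T)>\B(S)$ whenever a solution $S$ has welfare $q$ and a solution $T$ has larger welfare.

Call $(p-1)/\rho_i$ the \emph{level} of the term $\delta_i(p)$. There are at most $nk$ terms, and $\B(T)$ contains all those of level at most $q$. The sum $\B(S)$ lacks a term of level exactly $q$, namely $\delta_i(\gamma_i(S)+1)$ for an agent with $\gamma_i(S)/\rho_i=q<1$. The terms of $\B(S)$ missing from $\B(T)$ number at most $nk-1$. Each has level above $q$, and hence value at most $\xi(q)/(nk)$. Thus $\B(T)-\B(S)\ge\xi(q)-(nk-1)\xi(q)/(nk)>0$.
\end{proof}

\section{Directions for Future Work}

Correctness of \alg{} is elementary, but our derivation of the sharper time bound in the supplement relies on almost-linear-time minimum cost flow. It would be useful to reach that bound with a simple augmenting path algorithm. The fact that the weight of an edge of $G'$ depends only on its endpoint in $Y'$ may help.

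\appendix
\bigskip
\begin{center}\fbox{\Large\textbf{Technical Supplement}}\end{center}

\section{Additional Material for Section~\ref{sec:main}}

Separately from their main theorem, \citet[Proposition~4.7]{TAKRR} state the time bound $O(k^{3/2}(n+|E|)\sqrt{n+m})$. Their derivation counts at most $2kn$ dummy edges, whereas there are $\sum_i|K_i|^2$. It also applies the Hopcroft--Karp bound for unweighted matching to a weighted graph. The bound can nevertheless be attained if the dummy edges are kept implicit. We use three published facts, none of which is needed elsewhere in this paper.

\begin{itemize}
\item[(F1)] In a bipartite graph, the subsets of one side that can be covered by a matching are the independent sets of a matroid \citep{EF}.
\item[(F2)] A base of a matroid has maximum weight if and only if no exchange of a single element gives a heavier base \citep[see][Chapters~39--40]{Schrijver}.
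\item[(F3)] In a network with $L$ arcs and polynomially bounded integer capacities and costs, an integral minimum cost circulation can be found deterministically in time $L^{1+o(1)}$ \citep{Brand}.
\end{itemize}

\begin{proposition}
Assume that the benefit functions are valid, that subtractions and comparisons of benefit values take unit time, and that isolated resources have been discarded. Then \alg{} can be implemented, without listing the dummy edges, in time $O(k^{3/2}(n+|E|)\sqrt{n+m})$.
\end{proposition}

\begin{proof}
Give each $y_j^h$ weight $1$, and each dummy node the common weight of its edges. The weight of a matching is then the weight of the subset of $Y'$ that it covers. Sort the distinct node weights in increasing order, and let $r(y)\ge1$ be the position of the weight of $y$. Consider a coverable subset of $Y'$ with maximum total $r$-value. It is a base of the matroid in (F1), because $r$ is positive. By (F2), it is also a maximum weight base for the original weights. These are non-negative, so a matching that covers it is a maximum weight matching of $G'$.

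To find such a matching, add nodes $s$, $t$ and $u_1,\dots,u_n$. Use the unit-capacity arcs $s\to x_i^h$, $x_i^h\to u_i$ and $u_i\to z_{i,p}$, a unit-capacity arc $x_i^h\to y_j^h$ for each real edge, and a unit-capacity arc $y\to t$ for each $y\in Y'$. Add an arc $t\to s$ of capacity $kn$. The arc $y\to t$ costs $-r(y)$, and all other arcs cost $0$. Every matching gives an integral circulation through the same nodes of $Y'$. The converse holds as well, by pairing the units that enter and leave each $u_i$ arbitrarily. Hence an integral minimum cost circulation gives the required matching.

Let $L=k(n+|E|)$. Since $m\le|E|$, the network has $O(L)$ arcs. By (F3), the total time, including the sorting, is $L^{1+o(1)}=O(L^{5/4})$. Finally, $L\le(k(n+m))^2$, so $L^{5/4}\le L\sqrt{k(n+m)}$, which is the stated bound.
\end{proof}

\end{document}
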